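# Optimal work with bounded stiffness in multidimensional and anharmonic traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimise the work needed to drive an overdamped Brownian particle in $d$ dimensions between the equilibrium states of two harmonic traps, in a given time, when the Hessian of the driving potential must stay between two bounds. The known solution concerns harmonic driving in one dimension. First, we solve the problem for harmonic driving with a full stiffness matrix, provided that the two traps have the same principal axes in the same order of stiffness. Second, we prove that no anharmonic potential does better if both traps are isotropic, or if an isotropic trap is decompressed into one with at most two distinct stiffnesses. Third, we show that this fails for other endpoints in every $d\ge2$: we construct anharmonic protocols that respect the bounds, reach the target exactly and need less work than every harmonic protocol. One example is a sufficiently strong compression of a single axis of an isotropic trap, for suitable bounds and duration. Finally, anharmonic driving never shortens the minimum connection time from an isotropic trap.

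## I. Introduction

A colloidal particle can be taken from one equilibrium state to another much faster than it would relax by itself, if its confining potential is suitably varied [1,2]. The price is an irreversible work. When the potential is unrestricted, minimising this work is an optimal transport problem [3,4]. Between two Gaussian states, the best potential is then harmonic in any dimension [5,6].

Real traps have a limited stiffness and are hard to make repulsive. Plata, Guéry-Odelin, Trizac and Prados [7] took this into account for a one-dimensional harmonic trap with $0\le\kappa\le\kappa_{\max}$. From Pontryagin's necessary conditions they obtained three phases. The target is inaccessible for short times, and the unconstrained protocol works for long times. In between, the width of the distribution first varies linearly and then evolves with the stiffness held at a bound.

Later work has treated inertia [8], heat engines with bounded controls [9], bounds on the speed of the control [10] and bounds on the bath temperature [11]. In these studies the form of the potential is fixed beforehand. Multidimensional harmonic traps were analysed in Ref. [6], without solving the problem with bounded eigenvalues. To our knowledge, two questions have remained open. What is the optimal protocol with a bounded stiffness matrix? And is a harmonic potential still the best one when every potential obeying the same bounds is allowed?

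We answer the first question for traps whose axes are aligned. The answer to the second depends on the endpoints. Suppose that one axis of an isotropic trap is opened. Then the protocol of Ref. [7] is optimal among all potentials. If that axis is closed instead, the protocol can be beaten for suitable parameters, by coupling the axis anharmonically to one that was to be left unchanged.

The paper is organised as follows. Section II states the problem and derives an exact identity for the work. Section III deals with harmonic driving. Section IV gives conditions under which it is optimal among all potentials, and Sec. V gives cases in which it is not. Section VI concerns inaccessible states, and Sec. VII presents the conclusions. Two technical lemmas are proved in the appendices.

## II. The control problem

### A. Statement

We set $k_BT$ and the friction coefficient to one. The position $\mathbf x\in\mathbb R^d$ obeys

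$$d\mathbf x=-\nabla U(\mathbf x,t)\,dt+\sqrt2\,d\mathbf B,\qquad 0\le t\le t_{\rm f},\tag{1}$$

where $\mathbf B$ is a standard Brownian motion. Fix $0\le a<b<\infty$. A potential is *admissible* if it is measurable in $t$ and $C^2$ in $\mathbf x$, if $\nabla U(0,t)$ is bounded, and if

$$aI\le\nabla^2U(\mathbf x,t)\le bI.\tag{2}$$

It is *harmonic* if it is a quadratic polynomial in $\mathbf x$ at each time.

The initial and final traps have positive definite stiffness matrices $K_{\rm i}$ and $K_{\rm f}$, with eigenvalues in $[a,b]$. A *connection* is an admissible potential that takes the centred Gaussian of covariance $K_{\rm i}^{-1}$ exactly to that of covariance $K_{\rm f}^{-1}$. Jumps of the potential in time are allowed, as in Ref. [7].

Let $\rho$ be the density of $\mathbf x$. The mean work is the free energy difference $\frac12\ln(\det K_{\rm f}/\det K_{\rm i})$ plus [4]

$$W_{\rm irr}=\int_0^{t_{\rm f}}\langle|\mathbf v|^2\rangle\,dt,\qquad \mathbf v=-\nabla U-\nabla\ln\rho .\tag{3}$$

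For potentials that are not piecewise smooth in time, we take (3) as the definition. In lower bounds we may assume that it is finite.

We use two standard consequences of (1) and of $\partial_t\rho+\nabla\cdot(\rho\mathbf v)=0$. With $\tilde{\mathbf x}=\mathbf x-\langle\mathbf x\rangle$,

$$\frac{d}{dt}\langle\tilde x_j^2\rangle=2\langle\tilde x_jv_j\rangle=2-2\langle\tilde x_j\,\partial_jU\rangle .\tag{4}$$

Also, the quadratic Wasserstein distance satisfies [12, Theorem 8.3.1]

$$\mathcal W_2(\rho_s,\rho_t)\le\int_s^t\langle|\mathbf v|^2\rangle^{1/2}\,dt'.\tag{5}$$

Order the eigenvalues of both traps increasingly. *Mode $j$* is the pair $(\kappa_{j,\rm i},\kappa_{j,\rm f})$, so mode 1 is the widest. The traps are *aligned* if one orthonormal basis diagonalises both with their eigenvalues in this order, and we then work in that basis. Alignment is automatic if either trap is isotropic.

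### B. A single mode

We recall the protocol of Ref. [7], allowing a general lower bound $a$. Consider one mode, with initial and final widths $y_{\rm i}=\kappa_{\rm i}^{-1/2}$ and $y_{\rm f}=\kappa_{\rm f}^{-1/2}$. Let $\kappa_*=b$ for compression ($\kappa_{\rm f}>\kappa_{\rm i}$) and $\kappa_*=a$ otherwise. Define

$$f(y)=\frac1y-\kappa_*y,\qquad t^{\min}=\int_{y_{\rm i}}^{y_{\rm f}}\frac{dy}{f(y)},\qquad t^{\rm u}=\frac{y_{\rm f}-y_{\rm i}}{f(y_{\rm f})}.$$

Both times are zero if $\kappa_{\rm f}=\kappa_{\rm i}$, and infinite if $\kappa_{\rm f}=\kappa_*\ne\kappa_{\rm i}$. For $t_{\rm f}\ge t^{\min}$, the width $y(t)$ is defined as follows.

1. *Linear case*, $t_{\rm f}\ge t^{\rm u}$. The width has constant slope $m=(y_{\rm f}-y_{\rm i})/t_{\rm f}$. We put $t^J=t_{\rm f}$ and $y^J=y_{\rm f}$.
2. *Matched case*, $t^{\min}\le t_{\rm f}<t^{\rm u}$. The width has slope $m=f(y^J)$ until it reaches $y^J$ at time $t^J$, and obeys $\dot y=f(y)$ afterwards.

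In the matched case, $y^J$ is fixed by

$$t_{\rm f}=\frac{y^J-y_{\rm i}}{f(y^J)}+\int_{y^J}^{y_{\rm f}}\frac{dy}{f(y)}.\tag{6}$$

The right side has derivative $-(y^J-y_{\rm i})f'(y^J)/f(y^J)^2$, and $f'<0$. It therefore increases strictly from $t^{\min}$ to $t^{\rm u}$ as $y^J$ moves from $y_{\rm i}$ to $y_{\rm f}$, so $y^J$ is unique.

The stiffness producing this width is

$$\kappa(t)=y^{-2}-P,\qquad P=\dot y/y.$$

In decompression $0\le\dot y\le f(y)$, so $a\le\kappa\le\kappa_{\rm i}$. In compression $f(y)\le\dot y\le0$, so $\kappa_{\rm i}\le\kappa\le b$. In the matched case, $\kappa=\kappa_*$ exactly when $t\ge t^J$. The irreversible work is

$$w=\int_0^{t_{\rm f}}\dot y^2dt=m^2t^J+\ln\frac{y_{\rm f}}{y^J}-\frac{\kappa_*}{2}\left[y_{\rm f}^2-(y^J)^2\right].\tag{7}$$

### C. An identity for the work

To obtain global statements we complete a square, as in the Legendre–Jacobi theory of the second variation. Define a multiplier by $\mu=0$ for $t\le t^J$ and

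$$\mu(t)=\tfrac12\left[P(t^J)e^{2\kappa_*(t-t^J)}-P(t)\right],\qquad t\ge t^J.\tag{8}$$

On the boundary branch, $P=y^{-2}-\kappa_*$ and $\dot P=-2P(P+\kappa_*)$. Hence $\dot\mu-2\kappa_*\mu=y^{-4}-\kappa_*^2$ there. It follows that $\mu\ge0$ in decompression and $\mu\le0$ in compression. Moreover, $P+\mu$ is continuous, and on both branches

$$\frac{d}{dt}(P+\mu)=2\kappa_*\mu-P^2.$$

Let $u(t)$ be absolutely continuous, with $\dot u\in L^2$ and the same endpoints as $y$. Put

$$E[u]=\frac{d(u^2)}{dt}-2+2\kappa_*u^2 .$$

Then

$$\dot u^2+\mu E[u]-(\dot u-Pu)^2=\frac{d}{dt}\left[(P+\mu)u^2\right]-2\mu .$$

The integral of the right side does not depend on $u$. We evaluate it at $u=y$, for which $\mu E[y]=0$, and obtain

$$\int_0^{t_{\rm f}}\dot u^2dt=w+\int_0^{t_{\rm f}}(\dot u-Pu)^2dt-\int_0^{t_{\rm f}}\mu E[u]\,dt.\tag{9}$$

In $d$ dimensions we attach the index $j$ to all these quantities and write

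$$t_{\rm h}=\max_jt_j^{\min},\qquad W_{\rm h}=\sum_jw_j .$$

Suppose that the traps are aligned and $t_{\rm f}\ge t_{\rm h}$. Take $u_j^2=\langle\tilde x_j^2\rangle$. By (4),

$$\langle(v_j-P_j\tilde x_j)^2\rangle-\langle v_j^2\rangle=(\dot u_j-P_ju_j)^2-\dot u_j^2 .$$

Thus (9) gives, for every connection,

$$W_{\rm irr}=W_{\rm h}+\sum_j\int_0^{t_{\rm f}}\Big[\langle(v_j-P_j\tilde x_j)^2\rangle+2\mu_j\big\langle\tilde x_j(\partial_jU-\kappa_{*j}\tilde x_j)\big\rangle\Big]dt.\tag{10}$$

## III. Harmonic traps

**Theorem 1.** *Every harmonic connection has $t_{\rm f}\ge t_{\rm h}$ and $W_{\rm irr}\ge W_{\rm h}$. If the traps are aligned and $t_{\rm f}\ge t_{\rm h}$, the value $W_{\rm h}$ is attained by*

$$U_{\rm h}(\mathbf x,t)=\tfrac12\sum_j\kappa_j(t)x_j^2 .$$

*Proof.* We separate changes of the eigenvalues from rotations, as Abiuso *et al.* [6] did without bounds. For a stiffness matrix $K(t)$, the covariance obeys $\dot\Sigma=2I-K\Sigma-\Sigma K$. Its ordered eigenvalues $u_1^2\ge\dots\ge u_d^2$ are Lipschitz in time.

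At almost every time, first-order perturbation theory provides an orthonormal eigenbasis of $\Sigma$ in which $d(u_j^2)/dt=\dot\Sigma_{jj}$. Within a degenerate eigenspace, this basis diagonalises the corresponding block of $\dot\Sigma$. In it,

$$\dot u_j=u_j^{-1}-K_{jj}u_j,\qquad a\le K_{jj}\le b.$$

Comparison with constant stiffness $\kappa_{*j}$ gives $t_{\rm f}\ge t_j^{\min}$. The same equation gives $\mu_jE[u_j]\le0$. Since $\mathbf v-\langle\mathbf v\rangle=(\Sigma^{-1}-K)\tilde{\mathbf x}$,

$$\langle|\mathbf v|^2\rangle\ge\sum_{j,l}\big[(\Sigma^{-1}-K)_{lj}\big]^2u_j^2\ge\sum_j\dot u_j^2 .$$

Equation (9) now yields $W_{\rm irr}\ge W_{\rm h}$. Under $U_{\rm h}$ the coordinates are independent and follow Sec. II B, which gives equality. ∎

## IV. Anharmonic traps: optimality of the harmonic protocol

We now allow every admissible potential.

**Theorem 2.** *Let the traps be aligned and $t_{\rm f}\ge t_{\rm h}$. Then $U_{\rm h}$ minimises the work among all connections in each of the following cases.*

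1. *Both traps are isotropic. The optimal force is then unique, for almost every $t$.*
2. *Modes $1,\dots,k$ are identical, modes $k+1,\dots,d$ are identical, and $\mu_1(t)\ge\mu_d(t)\ge0$ for all $t$.*
3. *The initial trap is isotropic, the final trap has at most two distinct stiffnesses, and no compressed mode is in the matched case.*

With $d=1$, case 1 shows that the protocol of Ref. [7] is the unique global optimum among all potentials with $0\le U''\le\kappa_{\max}$. Case 3 includes every decompression of an isotropic trap in $d=2$, and every axially symmetric one in $d=3$.

### A. Isotropic states

In case 1, all modes share the same $\mu$, $P$ and $\kappa_*$. Let $\mathbf x'$ be an independent copy of $\mathbf x$. The last terms in (10) add up to

$$\mu\Big\langle(\mathbf x-\mathbf x')\cdot[\nabla U(\mathbf x)-\nabla U(\mathbf x')]-\kappa_*|\mathbf x-\mathbf x'|^2\Big\rangle .$$

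This is non-negative by (2) and the sign of $\mu$, so $W_{\rm irr}\ge W_{\rm h}$.

Equality forces $\mathbf v=P\tilde{\mathbf x}$. The mean then stays at zero, and the continuity equation makes $\rho$ Gaussian with width $y(t)$. By (3), $\nabla U=\kappa(t)\mathbf x$.

### B. Two groups of axes

For anisotropic states, (2) does not fix the sign of the individual terms in (10). We therefore replace the eigenvalues of the covariance by quantities that (2) does control. Define

$$S_k(\rho)=\sup_G\big\langle|G(\mathbf x)-\langle G(\mathbf x)\rangle|^2\big\rangle,$$

where $G$ runs over the 1-Lipschitz maps from $\mathbb R^d$ to $\mathbb R^k$. For $k=1$ this is the spread constant of Alon, Boppana and Spencer [13]. Writing variances with an independent copy shows that $S_k\le S_d=\langle|\tilde{\mathbf x}|^2\rangle$. We also put

$$c_\kappa(t)=2\int_0^te^{-2\kappa s}ds .$$

**Lemma 1.**

*(a) For a Gaussian, $S_k$ is the sum of the $k$ largest eigenvalues of the covariance.*

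*(b) Under an admissible potential, $S_k(\rho_t)\le e^{-2a(t-s)}S_k(\rho_s)+k\,c_a(t-s)$ for $s\le t$.*

*(c) The map $\rho\mapsto(\sqrt{S_k},\sqrt{S_d-S_k})$ is 1-Lipschitz from the distance $\mathcal W_2$ to the Euclidean plane.*

The proof is in Appendix A. To treat case 2, set

$$u_1^2=\frac{S_k}{k},\qquad u_d^2=\frac{S_d-S_k}{d-k}.$$

By (a), $u_1$ and $u_d$ have the same endpoints as $y_1$ and $y_d$. By (c) and (5), they are absolutely continuous and

$$k\dot u_1^2+(d-k)\dot u_d^2\le\langle|\mathbf v|^2\rangle .$$

Any multiplier that is not identically zero belongs here to a decompression, so we may take $\kappa_*=a$ in $E$. Applying (b) to $S_k$ and to $S_d$ gives

$$E[u_1]\le0,\qquad kE[u_1]+(d-k)E[u_d]\le0 .$$

Hence, by (9),

$$W_{\rm irr}-W_{\rm h}\ge-\int_0^{t_{\rm f}}\Big\{k(\mu_1-\mu_d)E[u_1]+\mu_d\big(kE[u_1]+(d-k)E[u_d]\big)\Big\}dt\ge0 .$$

It remains to reduce case 3 to case 2. Both multipliers are non-negative, and there is nothing to check if $\mu_d\equiv0$. Otherwise mode $d$ is a matched decompression. So is mode 1, which has the same $y_{\rm i}$ and a final width at least as large.

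The right side of (6) increases with both $y^J$ and $y_{\rm f}$, so $y_1^J\le y_d^J$. Consequently $t_1^J\le t_d^J$ and $P_1(t_1^J)\ge P_d(t_d^J)>0$. For $t\ge t_d^J$, both widths solve $\dot y=f(y)$, so $y_1\ge y_d$ and $P_1\le P_d$. Equation (8) now gives $\mu_1\ge\mu_d$. This completes the proof of Theorem 2. ∎

## V. Anharmonic traps: beating the harmonic protocol

Theorem 2 does not extend to all aligned traps. Its conclusion can fail when a narrow mode reaches the lower bound, and also when a mode reaches the upper bound.

**Theorem 3.** *Let $a=0$ and $d\ge2$. In each of the following cases, the traps are aligned, $t_{\rm f}>t_{\rm h}$, and there is a connection with $W_{\rm irr}<W_{\rm h}$.*

1. *$K_{\rm i}={\rm diag}(L^{-2},\frac1{16},\dots,\frac1{16},1)$, $K_{\rm f}=\frac1{16}I$ and $t_{\rm f}=8$, with $L$ sufficiently large and $b\ge L$.*
2. *$K_{\rm i}=I$ and $K_{\rm f}={\rm diag}(1,\dots,1,\kappa_{\rm f})$, with $\kappa_{\rm f}>e^{4\pi}$, $b$ sufficiently large depending on $\kappa_{\rm f}$, and a suitable $t_{\rm f}$.*

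By Theorem 1, these connections need less work than every harmonic one, including those that rotate or displace the trap.

It suffices to treat $d=2$, because the intermediate modes can be left at equilibrium. The idea is to push the particle along $x_2$ with a force that oscillates as a function of $x_1$. The following lemma, proved in Appendix B, turns this perturbation into an exact connection obeying (2) everywhere.

**Lemma 2.** *Let $d=2$ and let the traps be aligned. Suppose that mode 2 is matched, with joining time $t^J>0$, bound $\kappa_*$ and multiplier $\mu$. Suppose also that $\kappa_2(t)$ stays away from the other bound and that $\kappa_1(t)$ stays away from both bounds.*

*Take $0<t_1<t^J$, an odd integer $n\ge1$, and a continuous, piecewise smooth function $\alpha$ on $[t_1,t_{\rm f}]$ that vanishes at both ends. Put*

$$\omega=\frac n{y_1^2}+\frac1{y_2^2},\qquad\beta=\alpha+\frac{\dot\alpha}\omega,$$

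$$Q=\int_{t_1}^{t_{\rm f}}\left\{\frac{\dot\alpha^2}{\omega}+2\mu\left[\frac{n\beta^2}{y_1^2(\kappa_1-\kappa_*)}-\alpha\beta\right]\right\}dt.\tag{11}$$

*Then for all small $\epsilon>0$ there is a connection with $W_{\rm irr}=W_{\rm h}+\epsilon^2Q+o(\epsilon^2)$.*

We only need to make $Q$ negative. The parameters $L$, $b$ and $n$ are fixed before $\epsilon$ is sent to zero.

### A. Decompression of the narrow axis

In case 1, mode 2 has $t^J=2$. Its width is $y_2=1+t/2$ before that time. Afterwards,

$$y_2=\sqrt{2t},\qquad\mu=\frac18-\frac1{4t}.$$

Mode 1 is linear, with $y_1=4+c(8-t)$ and $c=(L-4)/8$. Its stiffness $\kappa_1=y_1^{-2}+c/y_1$ lies strictly between $0$ and $b$, so Lemma 2 applies. Choose $t_1=1$ and

$$\alpha=\eta\,\alpha_0,\qquad\alpha_0=\frac{t-1}{y_2},\qquad\eta=1-\frac4{y_1}.$$

Let $L\to\infty$, with $n$ odd and $n/c^{3/2}\to1$. For $t<8$ we have $\eta\to1$ and $1/\omega\to y_2^2$, both boundedly. In addition,

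$$\frac{|\dot\eta|}{\omega}\le\frac{4c}{n}\to0,\qquad\int_1^8|\dot\eta|\,dt\le1,\qquad\int_1^8\frac{n\,dt}{y_1^2\kappa_1}\le\frac n{c^2}\ln\frac L4\to0 .$$

The first two bounds imply $\int\dot\eta^2/\omega\,dt\to0$. They also show that $\beta$ is bounded and tends to $\alpha_0+y_2^2\dot\alpha_0$, which equals $y_2$ for $t>2$. The third bound removes the term in $\beta^2$. By dominated convergence,

$$\begin{aligned}Q&\to\int_1^8[1-(t-1)P_2]^2dt-2\int_2^8(t-1)\mu\,dt\\&=\left(\frac34+\frac{51}{32}+\ln2\right)-(3+\ln2)=-\frac{21}{32}.\end{aligned}$$

### B. Compression of one axis

In case 2, $y_1=\kappa_1=1$ throughout and $\kappa_2\ge1$. Fix $y^J$ with $e^{2\pi}\kappa_{\rm f}^{-1/2}<y^J<1$. For $b>\kappa_{\rm f}$, define $t_{\rm f}$ by (6). Then $t^J>0$ and

$$b(t_{\rm f}-t^J)=\frac12\ln\frac{(y^J)^2-1/b}{1/\kappa_{\rm f}-1/b}>2\pi .$$

Take $t_1=t^J/2$ and put $\tau=b(t-t^J)$. Let $\alpha=e^{-\tau}g(\tau)$ with $g=\sin(\tau/2)$ for $0\le\tau\le2\pi$, and let $\alpha=0$ elsewhere.

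Let $b\to\infty$, with $n$ odd and $n/b\to1/2$. Since $y_2^{-2}\le\kappa_{\rm f}$, we have, uniformly for $0\le\tau\le2\pi$,

$$\frac\omega b\to\frac12,\qquad\frac{2\mu}b\to1-e^{2\tau},\qquad\frac n{\kappa_1-b}\to-\frac12,\qquad\beta\to\alpha+2\alpha',$$

where a prime denotes $d/d\tau$. Substituting in (11) and integrating by parts,

$$\begin{aligned}Q&\to\int_0^{2\pi}\left[2e^{2\tau}\alpha'^2+(e^{2\tau}-1)\left(\tfrac32\alpha^2+4\alpha\alpha'\right)\right]d\tau\\&=\int_0^{2\pi}\left[2g'^2-\tfrac12g^2-\tfrac32e^{-2\tau}g^2\right]d\tau=-\frac32\int_0^{2\pi}e^{-2\tau}g^2\,d\tau<0 .\end{aligned}$$

This completes the proof of Theorem 3. ∎

## VI. Inaccessible and accessible states

Since anharmonic forces can save work, one may ask whether they can also save time.

**Theorem 4.** *Every connection, between traps that need not be aligned, satisfies*

$$\frac1{\kappa_{1,\rm f}}\le\frac{e^{-2at_{\rm f}}}{\kappa_{1,\rm i}}+c_a(t_{\rm f}),\qquad\frac1{\kappa_{j,\rm f}}\ge\frac{e^{-2bt_{\rm f}}}{\kappa_{j,\rm i}}+c_b(t_{\rm f})\quad(1\le j\le d).\tag{12}$$

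*Suppose that the traps are aligned and that $\max_jt_j^{\min}$ is attained by mode 1 or by a compressed mode. Then a connection exists if and only if $t_{\rm f}\ge t_{\rm h}$. This covers every target when the initial trap is isotropic, and every aligned pair with $K_{\rm f}\ge K_{\rm i}$.*

*Proof.* The first inequality is Lemma 1(a,b) with $k=1$. For the second, fix $j$ and call its right side $\Lambda$. We probe the far tails of the final distribution.

Let $r>0$. In the span of the first $j$ eigenvectors of $K_{\rm i}$, consider the sphere $|\mathbf q|=re^{-bt_{\rm f}}/\kappa_{j,\rm i}$. For each $\mathbf q$ on it, solve

$$\dot{\mathbf q}_\pm=-\nabla U(\mathbf q_\pm,t)\pm\mathbf h,\qquad\mathbf q_\pm(0)=\pm\mathbf q,$$

$$\mathbf h=2re^{-b(t_{\rm f}-t)}\frac{\boldsymbol\delta}{|\boldsymbol\delta|},\qquad\boldsymbol\delta=\frac{\mathbf q_+-\mathbf q_-}2 .$$

By (2), $d|\boldsymbol\delta|/dt\ge-b|\boldsymbol\delta|+|\mathbf h|$. Thus $\boldsymbol\delta$ never vanishes, the system is well posed, and $|\boldsymbol\delta(t_{\rm f})|\ge r\Lambda$.

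The map $\mathbf q\mapsto\boldsymbol\delta(t_{\rm f})$ is continuous and odd. By the Borsuk–Ulam theorem, a continuous odd map from a sphere in $\mathbb R^j$ to $\mathbb R^{j-1}$ has a zero. We can therefore choose $\mathbf q$ so that $\boldsymbol\delta(t_{\rm f})$ is orthogonal to the first $j-1$ eigenvectors of $K_{\rm f}$. Then

$$|K_{\rm f}^{1/2}\boldsymbol\delta(t_{\rm f})|\ge\sqrt{\kappa_{j,\rm f}}\;r\Lambda.\tag{13}$$

Now shift the initial position in (1) by $\pm\mathbf q$ and add the deterministic force $\pm\mathbf h(t)$. By the Cameron–Martin formula [14], the relative entropy of the shifted initial position and noise with respect to the original ones is

$$\tfrac12\mathbf q\cdot K_{\rm i}\mathbf q+\tfrac14\int_0^{t_{\rm f}}|\mathbf h|^2dt\le\tfrac12r^2\Lambda .$$

Passing to the final position cannot increase relative entropy. A law of mean $\mathbf m$ has relative entropy at least $\frac12\mathbf m\cdot K_{\rm f}\mathbf m$ with respect to the final Gaussian. Hence the shifted final means obey $|K_{\rm f}^{1/2}\mathbf m_\pm|\le r\sqrt\Lambda$.

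The force is Lipschitz, so Gronwall's inequality bounds $|\mathbf m_\pm-\mathbf q_\pm(t_{\rm f})|$ independently of $r$. The left side of (13) is thus at most $r\sqrt\Lambda+C$. Letting $r\to\infty$ gives $\kappa_{j,\rm f}\Lambda\le1$, which proves (12).

These inequalities imply $t_{\rm f}\ge t_j^{\min}$ for mode 1 and for all compressed modes. Theorem 1 supplies the converse. Finally, if the initial trap is isotropic, no decompressed mode has a larger minimum time than mode 1. ∎

In case 2 of Theorem 3, anharmonic driving therefore lowers the work at some durations although it cannot lower the minimum time.

## VII. Conclusions

For aligned traps, the one-dimensional protocol of Ref. [7], applied along each axis, solves the harmonic problem in any dimension. It is optimal among all potentials with the same stiffness bounds for isotropic endpoints and in the anisotropic cases of Theorem 2. For the endpoints of Theorem 3 it is not. This is an effect of the bounds alone, since harmonic driving is always optimal between Gaussian states when they are absent.

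Several questions remain. Theorem 3 is perturbative and uses large stiffness ratios; it determines neither the true optimum nor the largest possible saving. For traps that are not aligned, we have only lower bounds. We also do not know whether case 3 of Theorem 2 extends to three distinct final stiffnesses, or whether anharmonic driving can shorten the minimum time when that time is set by the decompression of a narrow axis.

## Appendix A: Proof of Lemma 1

We use the Gaussian Poincaré inequality [14]. For a standard Gaussian vector, it states that ${\rm Var}\,F\le\langle|\nabla F|^2\rangle$. On Wiener space, it implies ${\rm Var}\,F\le C^2$ if shifting $\mathbf B$ by $\int\mathbf h\,dt$ changes $F$ by at most $C\|\mathbf h\|_{L^2}$.

**(a)** For covariance $\Sigma$, the inequality bounds the total variance of $G$ by $\langle{\rm Tr}(\Sigma J^TJ)\rangle$, where $J$ is the Jacobian of $G$. We have $0\le J^TJ\le I$ and ${\rm Tr}\,J^TJ\le k$. The trace is therefore at most the sum of the $k$ largest eigenvalues of $\Sigma$. Projection onto their eigenvectors gives equality.

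**(b)** Two solutions of (1) with the same noise satisfy

$$|\mathbf x_t-\mathbf x'_t|\le e^{-a(t-s)}|\mathbf x_s-\mathbf x'_s| .$$

The conditional mean of $G(\mathbf x_t)$ given $\mathbf x_s$ is thus an $e^{-a(t-s)}$-Lipschitz function of $\mathbf x_s$. Its total variance is at most $e^{-2a(t-s)}S_k(\rho_s)$.

For fixed $\mathbf x_s$, shifting the noise by $\int\mathbf h$ moves $\mathbf x_t$ by at most

$$\sqrt2\int_s^te^{-a(t-t')}|\mathbf h|\,dt'\le\sqrt{c_a(t-s)}\,\|\mathbf h\|_{L^2}.$$

Each of the $k$ components of $G(\mathbf x_t)$ therefore has conditional variance at most $c_a(t-s)$. The law of total variance gives (b).

**(c)** Let $(\mathbf Y,\mathbf Y')$ be a coupling of two laws. We may centre both variables, since this preserves $S_k$ and $S_d$ and does not increase $\langle|\mathbf Y-\mathbf Y'|^2\rangle$. Write $S,S'$ for their values of $S_k$, and $T,T'$ for their values of $S_d-S_k$.

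The quantity $\sqrt{S_k}$ is 1-Lipschitz in $L^2$, by the triangle inequality. It is also homogeneous of degree one under dilations. For every $s>0$, therefore,

$$(\sqrt S-s\sqrt{S'})^2\le\langle|\mathbf Y-s\mathbf Y'|^2\rangle .$$

This reads $2s(\langle\mathbf Y\cdot\mathbf Y'\rangle-\sqrt{SS'})\le T+s^2T'$. Optimising over $s$ gives

$$\langle\mathbf Y\cdot\mathbf Y'\rangle\le\sqrt{SS'}+\sqrt{TT'},$$

which is equivalent to

$$(\sqrt S-\sqrt{S'})^2+(\sqrt T-\sqrt{T'})^2\le\langle|\mathbf Y-\mathbf Y'|^2\rangle .$$

Taking the infimum over couplings proves (c). ∎

## Appendix B: Proof of Lemma 2

We build the process backwards from the target. Upper signs refer to $\kappa_*=a$ and lower signs to $\kappa_*=b$. Constants may depend on the data of the lemma, but not on $\epsilon$, $\mathbf x$ or $t$.

### 1. Potentials from velocity fields

Let $\gamma_t$ be the Gaussian density under $U_{\rm h}$. Write $\mathsf P={\rm diag}(P_1,P_2)$ and $\xi_j=x_j/y_j$, and define

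$$D=\partial_t+\mathsf P\mathbf x\cdot\nabla,\qquad\mathcal L=\Delta-\sum_jy_j^{-2}x_j\partial_j .$$

Thus $D$ is the time derivative at fixed $\boldsymbol\xi$. Suppose that two functions $p$ and $\phi$ satisfy

$$Dp+\nabla\phi\cdot\nabla p=\mathcal L\phi.\tag{B1}$$

Direct substitution shows that $\rho=\gamma_te^{-p}$ obeys the continuity equation with $\mathbf v=\mathsf P\mathbf x+\nabla\phi$. It therefore solves the Fokker–Planck equation for

$$U=U_{\rm h}+p-\phi.\tag{B2}$$

For a Lipschitz force, probability solutions of that equation are unique, so $\rho$ is the law of the process.

### 2. Expansion to second order

Let $H$ be the Hermite polynomial of degree $n$, normalised for the standard Gaussian. Then $\langle H^2\rangle=1$ and $\langle H'^2\rangle=n$. The function $F=\xi_2H(\xi_1)$ satisfies $DF=0$ and $\mathcal LF=-\omega F$. On $[t_1,t_{\rm f}]$ set

$$p_1=-\alpha F,\qquad\phi_1=\frac{\dot\alpha}\omega F,\qquad U_1=p_1-\phi_1=-\beta F .$$

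These solve (B1) to first order. The mixed derivative $A=\partial_1\partial_2U_1$ does not depend on $x_2$. Put

$$U_2=\frac{x_2^2A^2}{2(\kappa_1-\kappa_*)},\qquad\phi_2=p_2-U_2,$$

where $p_2$ solves

$$Dp_2+\nabla\phi_1\cdot\nabla p_1=\mathcal L(p_2-U_2),\qquad p_2(t_{\rm f})=0 .$$

This is a linear ordinary differential equation in the space of polynomials of degree at most $2n+2$, so it can be solved backwards. Equation (B1) then holds to second order.

### 3. Cut-off and safety margin

The polynomials must be cut off at large distances, and we need a margin to absorb the resulting errors.

Choose an integer $M$, depending only on $n$, such that the finitely many polynomial factors in the estimates below are at most $CR^M$ on $|\mathbf x|\le2R$, for $R\ge1$. Set $N=4M$ and $R=\epsilon^{-1/N}$, so that $R^M=\epsilon^{-1/4}$. Let $\chi$ be a fixed smooth function of $|\mathbf x|/R$, equal to one for $|\mathbf x|\le R$ and zero for $|\mathbf x|\ge2R$. Define

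$$\ell=\sqrt{1+|\mathbf x|^2},\qquad\sigma=\epsilon^{1/2}\left(\frac{\ell^2}{R^2+|\mathbf x|^2}\right)^N .$$

Then

$$\epsilon^{5/2}\le\sigma\le\min(\epsilon^{1/2},\epsilon^{5/2}\ell^{2N}),\qquad\sigma\ge2^{-N}\epsilon^{1/2}\ \text{ for }|\mathbf x|\ge R.\tag{B3}$$

We write $g=\mathcal O(s)$ if $|\nabla^jg|\le C_j\,s\,\ell^{2-j}$ for all $j\ge0$. If $g=\mathcal O(s)$ and $g'=\mathcal O(s')$, then $\mathcal Lg=\mathcal O(s)$ and $\nabla g\cdot\nabla g'=\mathcal O(ss')$.

The function $\Theta=\ell^2\sigma$ is $\mathcal O(\sigma)$. As a function of $z=|\mathbf x|^2$, it equals $\epsilon^{1/2}(1+z)^{N+1}/(R^2+z)^N$. This is convex in $z$ and has derivative at least $\sigma$. Hence $\nabla^2\Theta\ge2\sigma I$.

For a constant $\Gamma>0$, let

$$\phi_{\rm s}=\mp e^{\Gamma(t_{\rm f}-t)}\Theta,\qquad Dp_{\rm s}=\mathcal L\phi_{\rm s},\qquad p_{\rm s}(t_{\rm f})=0 .$$

Integration at fixed $\boldsymbol\xi$ gives $p_{\rm s}=\mathcal O(\sigma)$ and

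$$|\nabla^2p_{\rm s}|\le(C/\Gamma)\,e^{\Gamma(t_{\rm f}-t)}\sigma,$$

with $C$ independent of $\Gamma$. Fix $\Gamma\ge C$. Then $U_{\rm s}=p_{\rm s}-\phi_{\rm s}$ provides the margin

$$\pm\nabla^2U_{\rm s}\ge\sigma I.\tag{B4}$$

### 4. Exact solution on $[t_1,t_{\rm f}]$

Take

$$\phi=\chi(\epsilon\phi_1+\epsilon^2\phi_2)+\phi_{\rm s},\qquad\bar p=\chi(\epsilon p_1+\epsilon^2p_2)+p_{\rm s}.$$

Both are $\mathcal O(\epsilon^{1/2})$. Consider the residual $\mathcal R=\mathcal L\phi-D\bar p-\nabla\phi\cdot\nabla\bar p$, in which $\mathcal L\phi_{\rm s}$ cancels $Dp_{\rm s}$.

- The remaining terms containing $\phi_{\rm s}$ or $p_{\rm s}$ are $\mathcal O(\epsilon^{1/2}\sigma)$.
- For $|\mathbf x|\le R$, the other terms are $\mathcal O(\epsilon^3R^M)=\mathcal O(\epsilon^{11/4})$, by step 2.
- For $|\mathbf x|\ge R$, they are $\mathcal O(\epsilon R^M)=\mathcal O(\epsilon^{3/4})$.

By (B3), $\mathcal R=\mathcal O(\epsilon^{1/4}\sigma)$ everywhere.

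Let $\Phi_{t,s}$ be the flow of $\mathsf P\mathbf x+\nabla\phi$ from time $t$ to time $s$. By Gronwall's inequality, $\ell\circ\Phi$ is comparable to $\ell$, $|\nabla\Phi|\le C$ and $|\nabla^2\Phi|\le C/\ell$. In particular, $\sigma\circ\Phi\le C\sigma$. Define

$$p=\bar p+\delta p,\qquad\delta p(\mathbf x,t)=-\int_t^{t_{\rm f}}\mathcal R(\Phi_{t,s}\mathbf x,s)\,ds .$$

Then (B1) holds exactly and $p(t_{\rm f})=0$. The density $\rho$ is the target Gaussian transported by the flow, so it is normalised. Moreover,

$$|\nabla^j\delta p|\le C\epsilon^{1/4}\sigma\ell^{2-j},\qquad j=0,1,2 .$$

The potential (B2) is $U=\bar U+U_{\rm s}+\delta p$, where $\bar U=U_{\rm h}+\chi(\epsilon U_1+\epsilon^2U_2)$. We now check (2).

For $|\mathbf x|\le R$, consider the matrix $\pm(\nabla^2\bar U-\kappa_*I)$.

- Its first diagonal entry is $|\kappa_1-\kappa_*|+O(\epsilon R^M)$.
- Its off-diagonal entry is $\pm\epsilon A+O(\epsilon^2R^M)$.
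- Its second diagonal entry is at least $\epsilon^2A^2/|\kappa_1-\kappa_*|$.

The terms of order $\epsilon^2$ cancel in the Schur complement, so the matrix is at least $-C\epsilon^3R^MI$. For $|\mathbf x|\ge R$, it is at least $-C\epsilon R^MI$. By (B3), it is at least $-C\epsilon^{1/4}\sigma I$ in both regions. Adding (B4),

$$\pm(\nabla^2U-\kappa_*I)\ge(1-C\epsilon^{1/4})\,\sigma I\ge0$$

for small $\epsilon$. The other bound in (2) holds because $|\nabla^2(U-U_{\rm h})|\le C\epsilon^{1/2}$.

We also record some estimates. By (B3), and because $1-\chi$ and its gradient are bounded by $C\epsilon^2\ell^{2N}$, there is a fixed $M'$ such that

$$|p-\epsilon p_1|+|\nabla(p-\epsilon p_1)|+|\nabla(\phi-\epsilon\phi_1)|\le C\epsilon^2\ell^{M'},\tag{B5}$$

$$|\nabla(U-U_{\rm h}-\epsilon U_1-\epsilon^2U_2)|\le C\epsilon^{5/2}\ell^{M'}.\tag{B6}$$

Since $|p|\le C\epsilon^{1/2}\ell^2$, the densities have uniform Gaussian tails. In the average of any polynomial, $\rho$ may therefore be replaced by $\gamma_t(1-\epsilon p_1)$, with an error $O(\epsilon^2)$.

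### 5. The initial interval

Let $r$ be $p(\cdot,t_1)$, regarded as a function of $\boldsymbol\xi$. We have $|\nabla^2r|\le C\epsilon^{1/2}$. Since $\alpha(t_1)=0$, (B5) also gives $\langle|\nabla r|^2\rangle=O(\epsilon^4)$ at time $t_1$.

We create this small deformation with a reversed and accelerated Ornstein–Uhlenbeck flow. The device is adapted from Kim and Milman [15] and from the fast-forward protocols of Ref. [16]. The Hessian estimate below is of the kind used in Ref. [17].

Let $\nu(t)=\nu_0/t$, where $\nu_0$ is the maximum of $y_1^2$ and $y_2^2$ on $[0,t_1]$. Let $\theta$ be the diagonal matrix with entries

$$\theta_j(t)=\exp\left(-\int_t^{t_1}\frac{\nu}{y_j^2}\,ds\right)\le\frac t{t_1}.$$

With $\mathbf Z$ a standard Gaussian vector, define for $0<t\le t_1$

$$e^{-p}=\mathbb E\,e^{-r(\theta\boldsymbol\xi+\sqrt{I-\theta^2}\,\mathbf Z)},\qquad\phi=-\nu p .$$

Mehler's formula gives $De^{-p}=-\nu\mathcal Le^{-p}$, which is (B1). Also $p(t_1)=r$, and $p\to0$ as $t\to0$. The process thus starts exactly at the initial equilibrium.

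The potential is $U=U_{\rm h}+(1+\nu)p$. Differentiating twice,

$$\nabla_\xi^2p=\theta\left[\mathbb E_*\nabla^2r-{\rm Cov}_*(\nabla r)\right]\theta,$$

where the star denotes the law of $\mathbf Z$ reweighted by $e^{-r}$. For small $\epsilon$, minus the logarithm of that density has Hessian at least $I/2$. For such a law, the Brascamp–Lieb inequality [18] gives ${\rm Var}_*\,g\le2\,\mathbb E_*|\nabla g|^2$. Hence ${\rm Cov}_*(\nabla r)=O(\epsilon)$, and

$$|\nabla^2(U-U_{\rm h})|\le C(1+\nu)t^2\epsilon^{1/2}\le C'\epsilon^{1/2}.$$

On $[0,t_1]$, both $\kappa_1$ and $\kappa_2$ stay away from the bounds, because $t_1<t^J$. Thus (2) holds here too.

By the Cauchy–Schwarz inequality,

$$e^{-p}|\nabla_\xi p|^2\le(t/t_1)^2\,\mathbb E\big[e^{-r}|\nabla r|^2\big].$$

Averaging over a standard Gaussian $\boldsymbol\xi$ yields $\langle|\nabla\phi|^2\rangle\le C\nu^2t^2\epsilon^4=O(\epsilon^4)$, uniformly on this interval.

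### 6. The work

Since $n$ is odd, the whole construction is even under $\mathbf x\to-\mathbf x$. Thus $\nabla U(0,t)=0$ and $\langle\mathbf x\rangle=0$, and $U$ is a connection. As $\mu_1=0$, identity (10) becomes

$$W_{\rm irr}-W_{\rm h}=\int_0^{t_{\rm f}}\langle|\nabla\phi|^2\rangle\,dt+2\int_{t^J}^{t_{\rm f}}\mu\,\big\langle x_2\partial_2(U-U_{\rm h})\big\rangle\,dt .$$

The interval $[0,t_1]$ contributes $O(\epsilon^4)$. Under $\gamma_t$, we have $\langle F\rangle=0$, $\langle F^2\rangle=1$ and $\langle|\nabla F|^2\rangle=\omega$. Also $x_2\partial_2F=F$. For $t\ge t_1$, (B5) and (B6) therefore give

$$\langle|\nabla\phi|^2\rangle=\epsilon^2\frac{\dot\alpha^2}{\omega}+o(\epsilon^2),$$

$$\begin{aligned}\big\langle x_2\partial_2(U-U_{\rm h})\big\rangle&=\epsilon^2\big\langle x_2\partial_2U_2-p_1U_1\big\rangle_{\gamma_t}+o(\epsilon^2)\\&=\epsilon^2\left[\frac{n\beta^2}{y_1^2(\kappa_1-\kappa_*)}-\alpha\beta\right]+o(\epsilon^2),\end{aligned}$$

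uniformly in time. Integration yields $W_{\rm irr}=W_{\rm h}+\epsilon^2Q+o(\epsilon^2)$. ∎

## References

[1] I. A. Martínez, A. Petrosyan, D. Guéry-Odelin, E. Trizac and S. Ciliberto, Nat. Phys. **12**, 843 (2016).

[2] D. Guéry-Odelin, C. Jarzynski, C. A. Plata, A. Prados and E. Trizac, Rep. Prog. Phys. **86**, 035902 (2023).

[3] T. Schmiedl and U. Seifert, EPL **81**, 20003 (2008).

[4] E. Aurell, C. Mejía-Monasterio and P. Muratore-Ginanneschi, Phys. Rev. Lett. **106**, 250601 (2011); E. Aurell, K. Gawędzki, C. Mejía-Monasterio, R. Mohayaee and P. Muratore-Ginanneschi, J. Stat. Phys. **147**, 487 (2012).

[5] A. Dechant and Y. Sakurai, arXiv:1912.08405.

[6] P. Abiuso, V. Holubec, J. Anders, Z. Ye, F. Cerisola and M. Perarnau-Llobet, J. Phys. Commun. **6**, 063001 (2022).

[7] C. A. Plata, D. Guéry-Odelin, E. Trizac and A. Prados, Phys. Rev. E **99**, 012140 (2019).

[8] M. Baldovin, I. Ben Yedder, C. A. Plata, D. Raynal, L. Rondin, E. Trizac and A. Prados, arXiv:2408.00043.

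[9] Z. Ye, F. Cerisola, P. Abiuso, J. Anders, M. Perarnau-Llobet and V. Holubec, arXiv:2202.12953.

[10] P. Muratore-Ginanneschi and J. Sanders, arXiv:2603.11995.

[11] A. Patrón-Castro, C. A. Plata and A. Prados, arXiv:2612.12041.

[12] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. (Birkhäuser, 2008).

[13] N. Alon, R. Boppana and J. Spencer, Geom. Funct. Anal. **8**, 411 (1998).

[14] V. I. Bogachev, *Gaussian Measures* (American Mathematical Society, 1998).

[15] Y.-H. Kim and E. Milman, Math. Ann. **354**, 827 (2012).

[16] C. A. Plata, A. Prados, E. Trizac and D. Guéry-Odelin, Phys. Rev. Lett. **127**, 190605 (2021).

[17] D. Mikulincer and Y. Shenfeld, arXiv:2201.01382.

[18] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
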